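# The Price of Unknown, Time-Varying Sensor Variances in Linear Perception-based Control

Claude

*Autonomous unpublished manuscript*

**Abstract.** In this paper we study how accurately the state of a system can be estimated, and controlled, when the quality of its sensor changes without notice. We consider a known detectable linear Gaussian plant with positive definite process noise. The sensor channels have independent noise, whose variances are unknown and may rise above their nominal values at any time and by any amount. We construct a single causal filter whose worst mean squared error over time is at most a polynomial in $P$, the corresponding error of the Kalman filter that knows all the variances. For plants with no eigenvalue on the unit circle the bound is $P^{5/2+o(1)}$, in every dimension, and no filter has a smaller exponent on a scalar unstable plant. For plants with no such eigenvalue, and frames degraded independently at random, the same filter attains the critical probability of Kalman filtering with intermittent observations, without being told which frames are degraded. We also prove that, for fixed and sufficiently large $P$, staying within $\delta$ of the nominal Kalman error costs a worst-case error of order $\log(1/\delta)$. The exponents and the critical probability carry over to output feedback control of stabilizable plants.

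## I. Introduction

A perception-based controller obtains its measurements by applying a learned map to a camera stream [2]. The statistics of the resulting error are estimated from training data, and they change with weather, lighting and occlusion. Al Makdah, Katewa and Pasqualetti [1] proved that this creates a trade-off for linear filters with constant gain on stable plants: lowering the nominal error raises the derivative of the error with respect to the sensor covariance. They also discussed unstable plants and gave numerical evidence for the closed loop.

Their result leaves open which limitations apply to every algorithm, and what happens when the changes are large and sudden. The question is most pressing for unstable plants. There, a filter cannot afford to ignore its measurements, and the estimate must be corrected by readings whose quality is unknown.

In this paper, we let the variance of each channel be an arbitrary unknown sequence, bounded below by its nominal value, and we allow all causal filters. Our benchmark is the *clairvoyant* Kalman filter, which is given the sequence. We show that one filter has bounded error whenever the clairvoyant filter does, and we quantify the loss of accuracy.

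**Related work.** The trade-off of [1] was quantified in [3] for adversarial perturbations of bounded power. Distributionally robust filters [4] also require a bound on the perturbation. Adaptive Kalman filters estimate a covariance that is constant or follows a model [5], [6]. We know of no guarantee for these methods under arbitrary variance sequences.

The closest results in filtering concern outliers. Schick and Mitter [7] treat a small contamination of known law. Chen, Koehler, Moitra and Yau [8] compete with a clairvoyant filter when randomly chosen frames, at a rate below $1/2$, are replaced by adversarial values. Their corruptions are stronger than ours, but the powers of their system matrix must be bounded, which excludes unstable plants. For unstable plants, the critical rate of lost frames was studied in [9], [10], with the losses known to the filter.

The static version of our problem is the estimation of a mean, or of a regression vector, from samples with unknown and different variances [11]–[15]. From this literature we take the idea that good samples are recognized by their agreement with each other. Fitting minimal subsets of the data goes back to [16], and scoring a fit by the improbability of chance agreement appears in [17]. These works concern a fixed parameter and do not give mean-square guarantees for an unstable plant.

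**Paper contributions.** Our results are for the linear Gaussian model with independent channels of Section II. We call a plant *hyperbolic* if its system matrix has no eigenvalue on the unit circle.

1. One filter has error polynomial in the clairvoyant error $P$, for every detectable plant. For hyperbolic plants its error is at most $P^{5/2+o(1)}$ (Theorem III.4).
2. The exponent $5/2$ is optimal for scalar unstable plants, and an exponent larger than one is necessary for every unstable hyperbolic plant (Theorem III.5).
3. For fixed large $P$, the trade-off between nominal accuracy and robustness persists over all causal filters, but it is only logarithmic (Theorem III.6).
4. For hyperbolic plants with independently degraded frames, not knowing which frames are degraded leaves the critical probability unchanged (Theorem III.7).

We also show that no uniform guarantee is possible if the principal axes of the sensor covariance are unknown as well (Example 1).

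**Paper's organization.** Section II contains the model. Section III contains the filter and the results on estimation. Section IV treats the closed loop, and Section V lists open problems.

**Notation.** The Euclidean norm is $|\cdot|$ and the induced matrix norm is $\|\cdot\|$. We write $a\lesssim b$ if $a\le cb$, and $a\asymp b$ if $a\lesssim b\lesssim a$. The constants $c>0$ may change from line to line. They depend on the plant and on fixed exponents, such as $\eta$ and $s$ below, but never on time or on the sensor variances.

## II. Problem setup and preliminary notions

Consider the system
$$x(t+1)=Ax(t)+w(t),\qquad y(t)=Cx(t)+v(t),\qquad t\ge0, \tag{1}$$
with $x(t)\in\mathbb R^n$, $y(t)\in\mathbb R^m$, $x(0)\sim\mathcal N(0,\Sigma_0)$ and $w(t)\sim\mathcal N(0,Q)$. We assume throughout that $\Sigma_0>0$, $Q>0$, $C\ne0$, and $(A,C)$ is detectable. The noise on channel $i$ is
$$v_i(t)=\sigma_i(t)\xi_i(t),\qquad \xi_i(t)\sim\mathcal N(0,1),\qquad 1\le\sigma_i(t)<\infty ,$$
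and all the variables $x(0)$, $w(t)$, $\xi_i(t)$ are independent.

We call $y(t)$ a *frame*, $y_i(t)$ a *reading*, and the unknown deterministic sequence $\sigma$ a *schedule*. The nominal schedule is $\sigma\equiv1$. After a change of output coordinates, the model covers any time-varying scalar inflation of a known nominal covariance.

A filter $\pi$ is a sequence of measurable maps $(y(0),\dots,y(t))\mapsto\hat x(t)$. Its error, and the clairvoyant error, are
$$\mathcal P(\pi,\sigma)=\sup_{t\ge0}\mathbb E|x(t)-\hat x(t)|^2,\qquad \mathcal P^*(\sigma)=\inf_\pi\mathcal P(\pi,\sigma).$$
The infimum is attained by the Kalman filter for $R(t)=\operatorname{diag}(\sigma_i(t)^2)$. Its prediction covariance satisfies $\Sigma(0)=\Sigma_0$ and
$$\Sigma(t+1)=A\big(\Sigma(t)^{-1}+C^{\mathsf T}R(t)^{-1}C\big)^{-1}A^{\mathsf T}+Q. \tag{2}$$

We measure robustness by the worst error over all schedules in which an error $P\ge2$ is achievable:
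$$\mathcal S(\pi,P)=\sup\{\mathcal P(\pi,\sigma):\ \mathcal P^*(\sigma)\le P\}.$$
We measure accuracy by $\Delta(\pi)$, the supremum over $t$ of the excess mean squared error of $\pi$ over the Kalman filter under the nominal schedule. The counterpart of the optimization problem in [1] is
$$\mathcal S^*(\delta,P)=\inf\{\mathcal S(\pi,P):\ \Delta(\pi)\le\delta\}. \tag{3}$$

The right side of (2) is monotone and jointly homogeneous in $(\Sigma(t),Q,R(t))$. This gives a *scaling property*: multiplying the covariance at one time by $\kappa\ge1$ multiplies all later covariances by at most $\kappa$. In particular, discarding $N$ frames of the nominal schedule increases the covariances by a factor at most $c^N$. So there is $P_0\ge2$ such that $\mathcal P^*(\sigma)\le P_0$ whenever $\sigma$ is nominal except at one time.

**Remark 1 (Comparison with linear filters).** A linear filter that gives nonzero weight to some reading has $\mathcal S(\pi,P_0)=\infty$, because the variance of that reading can be arbitrarily large. This includes every filter with nonzero gain on the Pareto frontier of [1]. $\square$

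We next write estimation at a fixed time as a regression. Choose coordinates in which $A=\operatorname{diag}(A_+,A_-)$ and $C=[C_+\ C_-]$, where $A_-$ is stable and the eigenvalues of $A_+$ have modulus at least one. Scale the coordinates so that the rows $C_{+,i}$ have norm at most one. This changes errors only by constant factors.

The component $x_-(t)$ has bounded variance, and we estimate it by zero. If $A$ is stable, this defines the filter. Otherwise, $(A_+,C_+)$ is observable and $\|A_+^{-\tau}\|\lesssim\tau^{n-1}$ for $\tau\ge1$. For hyperbolic plants, $\|A_+^{-\tau}\|$ decays exponentially.

We extend (1) to negative times by setting $x$, $y$ and $v$ to zero and $\sigma$ to one, with $w(-1)=x(0)$ and $w=0$ earlier. Readings at negative times are called *virtual*. Let $X(t)$, $t\in\mathbb Z$, be the solution of (2) that equals the nominal steady-state covariance for $t\le0$. Then $X(t)\ge Q$. By the scaling property, $X(t)$ and $\Sigma(t)$ are within constant factors of each other for $t\ge0$.

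Fix $t\ge0$ and let $\theta=x_+(t)$. Index past readings by $j=(\tau_j,i)$, where $\tau_j\ge1$ is the *lag*. Put
$$Y_j=y_i(t-\tau_j),\qquad F_j=C_{+,i}A_+^{-\tau_j},\qquad \sigma_j=\sigma_i(t-\tau_j).$$
Running (1) backward gives
$$Y_j=F_j\theta+r_j,\qquad r_j=b_j+v_i(t-\tau_j),$$
where
$$b_j=C_{-,i}\,x_-(t-\tau_j)-C_{+,i}\sum_{h=1}^{\tau_j}A_+^{h-1-\tau_j}w_+(t-h).$$
The variable $b_j$ is centered Gaussian, depends only on $x(0)$ and $w$, and has standard deviation $\lesssim\tau_j^{\,n}$.

A set of readings *spans* if its rows $F_j$ have full column rank when stacked. By observability, the readings of any $n$ consecutive lags span. For a finite set $\mathcal K$ of readings, let
$$\|d\|_{\mathcal K}=\max_{j\in\mathcal K}|F_jd|/\sigma_j .$$

## III. Accuracy vs robustness trade-off in causal estimation algorithms

We begin by defining the filter. A *basis* is a set $\mathcal B$ of readings whose rows form an invertible matrix $F_{\mathcal B}$. Let $\theta_{\mathcal B}=F_{\mathcal B}^{-1}Y_{\mathcal B}$ be the state that fits these readings exactly, and let $\tau_{\mathcal B}$ be their largest lag. With $q=4n+4$, define
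$$\hat\sigma_j=\min_{\mathcal B}\ \tau_{\mathcal B}^{\,q}\,\big(1+|Y_j-F_j\theta_{\mathcal B}|\big), \tag{4}$$
where $\mathcal B$ ranges over the bases whose lags all exceed $\tau_j$. Thus $\hat\sigma_j$ is small when some recent set of earlier readings predicts $Y_j$ well.

The *score* of a candidate state $\vartheta$ is
$$\Xi(\vartheta)=\prod_j\varphi_j(\vartheta),\qquad \varphi_j(\vartheta)=\max\Big\{1,\frac{|Y_j-F_j\vartheta|}{\hat\sigma_j}\Big\}. \tag{5}$$
Since $\hat\sigma_j\ge\tau_j^q$ and virtual readings vanish, only finitely many factors differ from one on a bounded set of candidates. Hence $\Xi$ is continuous. By observability, it tends to infinity with $|\vartheta|$.

The filter $\pi^\star$ outputs $\hat x(t)=(\hat\theta,0)$, where $\hat\theta$ is the lexicographically smallest minimizer of $\Xi$. It depends only on $A$ and $C$.

Its analysis uses three lemmas. The first converts a bound on the clairvoyant error into an observability inequality.

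**Lemma III.1 (Observability from the clairvoyant error).** *Let $\mathcal P^*(\sigma)\le P$. There are an integer $K\lesssim P\log P$ and a number $1\le L\lesssim\sqrt{PK}$, depending only on the plant and $P$, such that*
$$|A_+^{-\tau}d|\le L\,\|d\|_{\mathcal K(\tau)}\qquad\text{for all }d\text{ and }\tau\ge0, \tag{6}$$
*where $\mathcal K(\tau)$ contains the readings with lags in $(\tau,\tau+K]$. For hyperbolic plants one can take $K\lesssim\log P$.*

*Proof.* For $k\le t$, let $d(k)=(A_+^{k-t}d,0)$ and $V(k)=d(k)^{\mathsf T}X(k)^{-1}d(k)$. Put
$$Z=\big(X(k)^{-1}+C^{\mathsf T}R(k)^{-1}C\big)^{-1},\qquad \mu_k=\frac{\lambda_{\min}(Q)}{\operatorname{Tr}X(k+1)}.$$
Then $X(k+1)=AZA^{\mathsf T}+Q\ge(1+\mu_k)AZA^{\mathsf T}$. Equivalently, $(1+\mu_k)A^{\mathsf T}X(k+1)^{-1}A\le Z^{-1}$. Therefore
$$(1+\mu_k)V(k+1)\le V(k)+\sum_i\frac{|C_id(k)|^2}{\sigma_i(k)^2}. \tag{7}$$
We have $Q\le X(k)\le cPI$, so $\mu_k\gtrsim1/P$. Iterating (7) over $K$ steps gives
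$$\frac{|A_+^{-\tau}d|^2}{P}\lesssim mK\|d\|_{\mathcal K(\tau)}^2+(1+c/P)^{-K}\|A_+^{-K}\|^2\,|A_+^{-\tau}d|^2 .$$
The last term can be absorbed into the left side when $K$ is a large multiple of $P\log P$. For hyperbolic plants, a large multiple of $\log P$ suffices. $\blacksquare$

**Lemma III.2 (Existence of an accurate basis).** *Every finite spanning set $\mathcal K$ contains a basis $\mathcal B$ with*
$$\|\theta_{\mathcal B}-\theta\|_{\mathcal K}\le n\max_{j\in\mathcal K}|r_j|/\sigma_j .$$

*Proof.* We use the standard maximal volume argument. Choose $\mathcal B$ to maximize the absolute determinant of the rows $F_j/\sigma_j$. By Cramer's rule, every such row in $\mathcal K$ is a combination of those in $\mathcal B$ with coefficients in $[-1,1]$. Finally, $F_j(\theta_{\mathcal B}-\theta)=r_j$ for $j\in\mathcal B$. $\blacksquare$

The third lemma uses the fact that a very noisy reading rarely agrees with a prediction computed from earlier readings.

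**Lemma III.3 (Score of the true state).** *For each $s\in[1/2,1)$, we have $\mathbb E\,\Xi(\theta)^s\lesssim1$, uniformly over all times and all schedules.*

*Proof.* By (4) and (5),
$$\varphi_j(\theta)^s\le1+\sum_{\mathcal B}\tau_{\mathcal B}^{-qs}\,U_{j,\mathcal B},\qquad U_{j,\mathcal B}=\Big(\frac{|r_j|}{1+|Y_j-F_j\theta_{\mathcal B}|}\Big)^s .$$
For a virtual reading, $U_{j,\mathcal B}\le1+|b_j|$.

Order the other readings by time, and by channel within each frame. Condition on $x(0)$, on $w$, and on the sensor noise preceding reading $j$, and write its own noise as $\sigma_j\xi_j$. Then $Y_j-F_j\theta_{\mathcal B}=\sigma_j(\xi_j-z)$ for a fixed number $z$. Also, $|r_j|\le\sigma_j(1+|b_j|)(1+|\xi_j|)$. The unknown $\sigma_j$ cancels, leaving
$$U_{j,\mathcal B}\le(1+|b_j|)(1+|\xi_j|)\,|\xi_j-z|^{-s}.$$
Since $s<1$, the conditional mean of $U_{j,\mathcal B}$ is $\lesssim1+|b_j|$, uniformly in $z$.

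At most $ck^{n-1}$ bases have $\tau_{\mathcal B}=k$, and $qs\ge2n+2$. Hence $\sum_{\mathcal B}\tau_{\mathcal B}^{-qs}\lesssim\tau_j^{-n-2}$. Given $x(0)$ and $w$, each $\varphi_j(\theta)$ depends only on reading $j$ and earlier ones. Taking conditional expectations from the latest reading backward, we obtain
$$\mathbb E\big[\Xi(\theta)^s\mid x(0),w\big]\le\exp\Big(c\sum_j\tau_j^{-2}\,\frac{1+|b_j|}{\tau_j^{\,n}}\Big).$$
The weights $\tau_j^{-2}$ are summable, and the variables $b_j/\tau_j^n$ are centered Gaussian with bounded variance. Jensen's inequality with these weights bounds the mean of the right side by a constant. $\blacksquare$

We can now state the main result.

**Theorem III.4 (One filter for all schedules).** *For every plant of Section II and every $P\ge2$,*
$$\mathcal S(\pi^\star,P)\lesssim P^{10n+17}.$$
*If the plant is hyperbolic, then for every $\eta>0$,*
$$\mathcal S(\pi^\star,P)\lesssim P^{5/2+\eta}.$$
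*In both cases, the fourth moment of the error is bounded in time whenever $\mathcal P^*(\sigma)<\infty$.*

*Proof.* Let $\mathcal P^*(\sigma)\le P$, and take $K$ and $L$ from Lemma III.1. Write $d=\hat\theta-\theta$ and $D=|d|$.

*Readings that detect the error:* We claim that there are readings $j_1,\dots,j_8$, with strictly increasing lags $\tau_{j_h}\le hK$, such that
$$|F_{j_h}d|\ge\sigma_{j_h}D/L^h. \tag{8}$$
Inequality (6) with $\tau=0$ gives $j_1$. Given $j_h$, we have $|A_+^{-\tau_{j_h}}d|\ge|F_{j_h}d|\ge D/L^h$, and (6) with $\tau=\tau_{j_h}$ gives $j_{h+1}$.

*Their estimated noise levels:* Define
$$\Lambda=1+\max_{\tau_j\le9K}|r_j|/\sigma_j,\qquad M=(n+3)(9K)^q\Lambda .$$
Bounding the maximum by the sum shows that each fixed $L^p$ norm of $\Lambda$ is $\lesssim K^{n+1}$. That of $M$ is therefore $\lesssim K^{5n+5}$.

Let $j=j_h$. The set $\mathcal K(\tau_j)$ spans by (6). For its basis $\mathcal B$ from Lemma III.2, inequality (6) gives $|F_j(\theta_{\mathcal B}-\theta)|\le nL\Lambda$. Hence
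$$\hat\sigma_j\le(9K)^q(1+\Lambda\sigma_j+nL\Lambda)\le(n+2)(9K)^q\Lambda L\sigma_j .$$
It follows that
$$|F_jd|\le|r_j|+\varphi_j(\hat\theta)\hat\sigma_j\le ML\sigma_j\,\varphi_j(\hat\theta).$$
Together with (8), this gives $D\le ML^{h+1}\varphi_{j_h}(\hat\theta)$.

*Moments of the error:* Multiply these inequalities for $h=1,\dots,N$. The readings are distinct, every factor of $\Xi$ is at least one, and $\Xi(\hat\theta)\le\Xi(\theta)$. Thus
$$D^N\le M^NL^{N(N+3)/2}\,\Xi(\theta),\qquad N\le8. \tag{9}$$
For $\gamma\in(0,1/3]$, write $D^2=(D^2)^{1-3\gamma}(D^3)^{2\gamma}$ and use (9) with $N=2$ and $N=3$:
$$D^2\le M^2L^{5+3\gamma}\,\Xi(\theta)^{1-\gamma}.$$
Hölder's inequality and Lemma III.3 with $s=1-\gamma/2$ yield
$$\mathbb ED^2\lesssim K^{10n+10}(PK)^{(5+3\gamma)/2}.$$
The first bound follows from $\gamma=1/3$ and $K\lesssim P\log P$. The second follows from $K\lesssim\log P$ and $\gamma$ small.

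Finally, (9) with $N=8$ gives $D^4\le M^4L^{22}\,\Xi(\theta)^{1/2}$. Its mean is bounded by Hölder's inequality and Lemma III.3 with $s=3/4$. $\blacksquare$

**Remark 2 (Confidence bounds).** One concern in [1] is that wrong noise statistics produce wrong confidence bounds. By Lemma III.3 with $s=1/2$, the set $\{\vartheta:\Xi(\vartheta)\le c/\alpha^2\}$ contains $x_+(t)$ with probability at least $1-\alpha$, for every schedule. $\square$

**Remark 3 (Computation).** The filter $\pi^\star$ uses the whole past. If $P$ is known, restrict (5) to lags at most $3K$ and (4) to lags at most $4K$. Lemma III.3 and (9) for $N\le3$ remain valid, and so do the mean-square bounds.

The function $\log\Xi$ is concave on each cell cut out by the hyperplanes $Y_j-F_j\vartheta=\pm\hat\sigma_j$, so a minimizer is found among their vertices. For a fixed plant, each estimate then takes a number of operations polynomial in $K$. This is polylogarithmic in $P$ for hyperbolic plants. $\square$

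The next theorem shows that the loss in Theorem III.4 is a trade-off between environments. Two schedules can each admit an accurate filter, while no filter is accurate for both.

**Theorem III.5 (Trade-off between two schedules).** *In each case below, and for all large $P$, there are schedules $\sigma^0,\sigma^1$ with $\mathcal P^*(\sigma^0),\mathcal P^*(\sigma^1)\le P$ such that every filter satisfies*
$$\max\{\mathcal P(\pi,\sigma^0),\mathcal P(\pi,\sigma^1)\}\gtrsim P^\kappa .$$

*(i) The plant is scalar, with $A=a$, $|a|>1$ and $C=1$, and $\kappa=5/2$.*

*(ii) The plant is hyperbolic and unstable, and $\kappa<1+\log\underline\lambda/\log\overline\lambda$. Here $\underline\lambda$ and $\overline\lambda$ are the smallest and largest moduli of its unstable eigenvalues.*

*Proof.* We *suppress* finitely many readings by giving them a very large variance. As this variance grows, the joint law of states and readings becomes arbitrarily close, in total variation, to the law in which those readings are independent noise. The probability bounds below hold for randomized filters. We may therefore ignore suppressed readings, after choosing their variance large enough.

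*Proof of (i):* Let $g$ be a large integer and $\ell=|a|^g$. For $e\in\{0,1\}$, define $\sigma^e$ as follows.

- It equals one at times $g+e$ and $2g+e$, and after time $3g$.
- It equals $|a|^t$ at times $t=g+1-e$ and $t=2g+1-e$.
- All other readings are suppressed.

Nominal readings are at most $g+1$ steps apart, and the first arrives by time $g+1$. So $\mathcal P^*(\sigma^e)\lesssim\ell^2$.

Put $\zeta_t=a^{-t}x(t)$ and $Z_t=a^{-t}y(t)$. The variances of $\zeta_t$ lie between two positive constants. For $k,t\ge g$, the difference $\zeta_k-\zeta_t$ has standard deviation $\lesssim1/\ell$. Consider the following set of values of $Z=(Z_g,Z_{g+1},Z_{2g},Z_{2g+1})$:
$$\Omega=\big\{Z_{2g}\in[0,1],\ Z_{2g+1}\in[3,4],\ |Z_g-Z_{2g}|\le1/\ell,\ |Z_{g+1}-Z_{2g+1}|\le1/\ell\big\}.$$
Its volume is $4/\ell^2$.

Under $\sigma^e$, the density of $Z_{2g+e}$ is $\gtrsim1$ on $[0,4]$. Condition on a value in this interval. Each of $\zeta_g,\zeta_{g+1},\zeta_{2g},\zeta_{2g+1},\zeta_{3g}$ then differs from it by a Gaussian variable with mean and standard deviation $O(1/\ell)$. With conditional probability at least $1/2$, all five differences are at most $c/\ell$.

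Given also such a state trajectory, the other three readings are independent. On $\Omega$, the density of $Z_{g+e}$ is $\gtrsim\ell$, and the two remaining densities are $\gtrsim1$. Hence, for every measurable $\Omega'\subset\Omega$,
$$\mathbb P_e\big(Z\in\Omega',\ |\zeta_{3g}-Z_{2g+e}|\le1/2\big)\gtrsim\ell\operatorname{vol}(\Omega').$$

At each point of $\Omega$, the estimate $a^{-3g}\hat x(3g)$ is at distance at least one from $Z_{2g}$ or from $Z_{2g+1}$. Therefore
$$\sum_e\mathbb P_e\big(|\hat x(3g)-x(3g)|\ge\ell^3/2\big)\gtrsim1/\ell .$$
One of the two mean squared errors is thus $\gtrsim\ell^5$. Choose $g$ so that $\ell^2$ is a sufficiently small multiple of $P$, up to a bounded factor.

*Proof of (ii):* Let $\ell=\|A_+^g\|$ and $\rho=1/\|A_+^{-g}\|$. Associate the row $C_{+,i}A_+^h$ with channel $i$ at time $g+h$. Among the readings with $0\le h<n$, choose rows $f_1,f_2,\dots$ forming an invertible matrix, and let $d_1,d_2,\dots$ be the dual vectors. Relabel so that $|A_+^gd_1|\gtrsim\ell$. By observability, some reading with $n\le h<2n$ has a row $f_0$ with $f_0d_1\ne0$. There are finitely many possible choices, so the constants do not depend on $g$.

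In $\sigma^e$, the reading $f_{1-e}$ has standard deviation $\rho$, and the other chosen readings are nominal. All remaining readings up to time $2g$ are suppressed, and later ones are nominal. In both schedules the nominal chosen readings determine $x_+(g)$ with bounded error. Since $\sum_{h\le g}\|A_+^h\|^2\lesssim\ell^2$, we get $\mathcal P^*(\sigma^e)\lesssim\ell^2$.

For a small constant $c$, we can write
$$x(0)=x'+\chi\,(c\rho A_+^{-g}d_1,0),$$
with $\chi\sim\mathcal N(0,1)$ independent of the Gaussian vector $x'$. Reveal $x'$ and $w$ to the filter. Among the unsuppressed readings up to time $2g$, only $f_0$ and $f_1$ then depend on $\chi$. After normalization they are observations $Z_0,Z_1$ of $\chi$. Under $\sigma^e$, the noise in $Z_e$ has standard deviation $\asymp1/\rho$, and that in $Z_{1-e}$ has standard deviation $\asymp1$.

As in (i), for measurable $\Omega'\subset[0,1]\times[3,4]$,
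$$\mathbb P_e\big((Z_0,Z_1)\in\Omega',\ |\chi-Z_e|\le1/2\big)\gtrsim\operatorname{vol}(\Omega').$$
So under one of the schedules, any estimate misses $\chi$ by at least $1/2$ with probability $\gtrsim1$. The coefficient of $\chi$ in $x(2g)$ has norm $\gtrsim\rho\ell$, so the mean squared error is $\gtrsim\rho^2\ell^2$. To conclude, $\log\rho/\log\ell\to\log\underline\lambda/\log\overline\lambda$ by Gelfand's formula. $\blacksquare$

Theorems III.4 and III.5 show that $5/2$ is the smallest exponent that works, up to $P^{o(1)}$, for all hyperbolic plants. We now impose nominal accuracy, as in (3). The logarithmic dependence below is analogous to the one found by Bickel [18] for estimating a normal mean subject to doing well at a point.

**Theorem III.6 (Accuracy vs robustness trade-off).** *For every plant of Section II and every fixed $P\ge P_0$,*
$$\mathcal S^*(\delta,P)=\Theta(\log(1/\delta))\qquad\text{as }\delta\to0 .$$
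*The upper bound is attained by filters $\pi_\delta$ that do not depend on $P$. For hyperbolic plants, $\eta>0$ and $\delta\le1/2$, they satisfy $\Delta(\pi_\delta)\le\delta$ and*
$$\mathcal S(\pi_\delta,P)\lesssim P^{5/2+\eta}+P^{1+\eta}\log(1/\delta).$$

*Proof.* Let $\bar x$ be the estimate of $x(t)$ computed by the nominal Kalman filter.

*Upper bound:* For $\beta\ge1$, let $\pi_\delta$ output $\bar x$ if
$$|\bar x_-|\le\beta\quad\text{and}\quad|Y_j-F_j\bar x_+|\le\beta\tau_j^{\,n+1}\ \text{ for all }j, \tag{10}$$
and let it follow $\pi^\star$ otherwise.

Under the nominal schedule, $\bar x_-$ is centered Gaussian with bounded covariance. Likewise, $Y_j-F_j\bar x_+=r_j+F_j(\theta-\bar x_+)$ is centered Gaussian with standard deviation $\lesssim\tau_j^n$. Thus (10) fails with probability $\lesssim e^{-c\beta^2}$. The Cauchy–Schwarz inequality and the fourth moment bound of Theorem III.4 give $\Delta(\pi_\delta)\lesssim e^{-c\beta^2/2}$. This is at most $\delta$ when $\beta^2$ is a large multiple of $\log(1/\delta)$.

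Now let $\mathcal P^*(\sigma)\le P$. When (10) holds, (6) gives $|\bar x_+-\theta|\le L(\beta K^{n+1}+\Lambda)$. Also, $|\bar x_--x_-(t)|\le\beta+|x_-(t)|$. Hence
$$\mathcal S(\pi_\delta,P)\lesssim\mathcal S(\pi^\star,P)+PK^{2n+3}\log(1/\delta),$$
which proves both upper bounds.

*Lower bound:* Let $\Delta(\pi)\le\delta$ and fix any $t$. Under the nominal schedule $\bar x$ is the conditional mean of $x(t)$, so $\mathbb E|\hat x(t)-\bar x|^2\le\delta$.

Consider the schedule with $\sigma_i(t)=z=\sqrt{2\log(1/\delta)}$ for all $i$, which is nominal at all other times. Let $e$ be the nominal prediction error at time $t$, and let $\nu=Ce+v(t)$ be the innovation. Under both schedules, $\nu$ is independent of earlier frames. Its covariance changes from $C\Sigma(t)C^{\mathsf T}+I$ to $C\Sigma(t)C^{\mathsf T}+z^2I$. The likelihood ratio of the data is therefore at most $e^{|\nu|^2/2}$. Under the new schedule,
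$$\mathbb E\big[|\hat x(t)-\bar x|^2;\ |\nu|\le z\big]\le e^{z^2/2}\delta=1 .$$

On the other hand, $\bar x-x(t)=G\nu-e$, where $G$ is the nominal Kalman gain. We have $\mathbb E|e|^2\lesssim1$, and $\|G\|\gtrsim1$ because $C\ne0$ and $\Sigma(t)$ is bounded above and below. As $z\to\infty$, the vector $\nu/z$ tends in law to a standard Gaussian vector, so $\mathbb E[|G\nu|^2;|\nu|\le z]\gtrsim z^2$. The triangle inequality in $L^2$ gives $\mathbb E|\hat x(t)-x(t)|^2\gtrsim z^2$ for small $\delta$. $\blacksquare$

Next, we consider random degradations. These produce arbitrarily long runs of poor frames, so they are not covered by a uniform bound on $\mathcal P^*(\sigma)$.

Suppose that each frame is *degraded* with probability $\epsilon\in(0,1)$, independently, and is nominal otherwise. The variances on degraded frames are arbitrary and may depend on the whole pattern of degraded frames. The schedule is independent of $x(0)$, $w$ and $\xi$, and expectations now include its randomness.

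Let $\Sigma^\circ(t)$ solve (2) with $R(t)^{-1}=0$ on degraded frames. The critical probability of [9] is
$$\epsilon_c=\sup\{\epsilon:\ \sup_t\mathbb E\operatorname{Tr}\Sigma^\circ(t)<\infty\}.$$
For example, $\epsilon_c=1/a^2$ for a scalar unstable plant.

**Theorem III.7 (Critical probability with undetected degradations).** *Let the plant be hyperbolic. If $\epsilon<\epsilon_c$, the mean squared error of $\pi^\star$ is bounded uniformly in time and in the variances of the degraded frames. If $\epsilon>\epsilon_c$, no filter has this property.*

*Proof.* As the degraded variances tend to infinity, $\Sigma(t)$ increases to $\Sigma^\circ(t)$. This proves the second statement, even for filters that know the schedule. Let now $\epsilon<\epsilon_c$. In this proof, constants may depend on $\epsilon$.

*Tail of the intermittent filter:* For an increasing event $E$ depending on finitely many independent Bernoulli variables, and for $p\ge1$, one has $\mathbb P_{\alpha^p}(E)\le\mathbb P_\alpha(E)^p$, where the subscript is their common parameter [19, Theorem 2.38]. Write $\epsilon=\alpha^p$ with $\alpha<\epsilon_c$ and $p>1$. Since $\Sigma^\circ(t)$ increases with the set of degraded frames, Markov's inequality gives
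$$\mathbb P_\epsilon(\operatorname{Tr}\Sigma^\circ(t)\ge z)\lesssim z^{-p}. \tag{11}$$
Fix $\eta>0$ with $p(2-5\eta)>2$.

*A likely event:* Let $z$ be large, and choose $K\asymp\log z$ with $\|A_+^{-K}\|\le1/z$. Call a reading *clean* if it is virtual or its frame is not degraded. For a suitable $K'\asymp\log z$, the following hold outside an event of probability $\lesssim z^{-3}$:

- The lags in $(K,K']$ contain $n$ consecutive clean frames.
- All clean readings with $\tau_j\le K'$ satisfy $|r_j|\le z^{\eta/4}$.
- $\Xi(\theta)\le z^6$.

The last property follows from Lemma III.3 with $s=1/2$, conditionally on the schedule. We work on this event.

*The estimate fits all but a few clean frames:* Let $W_\tau$ be the sum of $F_j^{\mathsf T}F_j$ over clean readings with lags in $(\tau,K']$. Hyperbolicity gives $W_0\le cI$, and the $n$ consecutive clean frames give $W_K\ge z^{-c}I$.

If a clean reading $j$ of lag $\tau\le K$ has $F_jW_\tau^{-1}F_j^{\mathsf T}>z^\eta$, then $\det W_{\tau-1}\ge z^\eta\det W_\tau$. This happens at no more than $c/\eta$ lags.

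For any other clean reading $j$ of lag $\tau\le K$, we have $|F_jd|^2\le z^\eta\,d^{\mathsf T}W_\tau d$ for all $d$. Applying Lemma III.2 to the readings that define $W_\tau$ gives
$$\hat\sigma_j\le(K')^q\big(1+z^{\eta/4}+n\sqrt{mK'}\,z^{3\eta/4}\big)\le z^\eta .$$
Since $\Xi(\hat\theta)\le z^6$, at most $6/\eta$ of these readings have $|Y_j-F_j\hat\theta|>z^{2\eta}$.

Put $d=\hat\theta-\theta$. We have shown that, outside at most $N$ exceptional frames, with $N$ independent of $z$,
$$|F_jd|\le2z^{2\eta}\quad\text{for all clean readings with }\tau_j\le K. \tag{12}$$

*Comparison with the intermittent filter:* Suppose that $|d|\ge z$. Rescale $d$ to have norm $z$, which preserves (12). Let $X'$ be the version of $X$ in which the degraded and the exceptional frames are all discarded. Inequality (7) gives
$$d(t)^{\mathsf T}X'(t)^{-1}d(t)\le4mKz^{4\eta}+c|A_+^{-K}d|^2\le z^{5\eta}.$$
Hence $\operatorname{Tr}X'(t)\ge z^{2-5\eta}$.

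By the scaling property, discarding at most $N$ virtual frames changes covariances only by a constant factor. Thus, declaring at most $N$ of the last $K$ actual frames degraded produces a pattern with $\operatorname{Tr}\Sigma^\circ(t)\gtrsim z^{2-5\eta}$. Each such pattern arises from at most $(K+1)^N$ original patterns, each at most $\epsilon^{-N}$ times as likely. By (11),
$$\mathbb P(|\hat\theta-\theta|\ge z)\lesssim z^{-3}+(\log z)^Nz^{-p(2-5\eta)}.$$
This bound is uniform in time and in the variances, and it is integrable against $z\,dz$. $\blacksquare$

We conclude this section with an example showing that the restriction to known principal axes cannot simply be dropped.

**Example 1 (Unknown principal axes).** Take a scalar plant with $|a|\ge1$ and two sensors, $C=(1,1)^{\mathsf T}$. Let
$$R(t)=I+z^2\omega_t\omega_t^{\mathsf T},\qquad\omega_t=(\cos\phi_t,-\sin\phi_t)^{\mathsf T},\qquad\phi_t\in[0,\pi/2].$$
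The combination $(\sin\phi_t,\cos\phi_t)\,y(t)$ equals $(\sin\phi_t+\cos\phi_t)\,x(t)$ plus noise of unit variance. The clairvoyant error is therefore at most one, for all $z$ and $\phi$.

Draw the angles independently and uniformly. Then $y(t)/z$ is the sum of $\xi_t\omega_t$, with $\xi_t$ standard Gaussian, and an independent term that tends to zero as $z\to\infty$. The vector $\xi_t\omega_t$ has a density on $\mathbb R^2$, and translation is continuous in $L^1$. For fixed $t$, the scaled data thus become independent of $x(t)$, in total variation.

For large $z$, any estimate then misses $x(t)$ by half its standard deviation with probability at least $1/2$. The same holds for some deterministic choice of the angles. The variance of $x(t)$ is unbounded in $t$, so every filter has infinite worst-case error over this class. $\square$

## IV. Accuracy versus robustness trade-off in perception-based control

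In this section we add a control input,
$$x(t+1)=Ax(t)+Bu(t)+w(t),$$
with $(A,B)$ stabilizable. For weights $W_x>0$ and $W_u>0$, the cost of a causal controller is
$$\mathcal J=\sup_{t\ge0}\mathbb E\big[x(t)^{\mathsf T}W_xx(t)+u(t)^{\mathsf T}W_uu(t)\big].$$
Let $\mathcal J^*(\sigma)$ be the infimum of $\mathcal J$ over causal controllers that know the schedule.

**Corollary IV.1 (One controller for all schedules).** *There is a causal controller, independent of the schedule, with the following properties.*

*(i) Its cost is $\lesssim J^{10n+17}$ whenever $\mathcal J^*(\sigma)\le J$ and $J\ge2$. For hyperbolic plants, its cost is $\lesssim J^{5/2+\eta}$ for every $\eta>0$.*

*(ii) For hyperbolic plants and the random schedules of Theorem III.7, its cost is bounded whenever $\epsilon<\epsilon_c$.*

*Moreover, for the scalar plant of Theorem III.5(i) and all large $J$, every controller has cost $\gtrsim J^{5/2}$ on some schedule with $\mathcal J^*(\sigma)\le J$.*

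*Proof.* Write $x=x^0+x^u$, where $x^0$ solves (1) and $x^u$ is the response to the inputs from a zero initial state. The controller knows $x^u$. The signals $y$ and $y-Cx^u=Cx^0+v$ therefore determine each other causally.

For any controller, $-x^u(t)$ is a causal estimate of $x^0(t)$ whose error is $x(t)$. So a controller with cost $\mathcal J$ yields a filter with error $\lesssim\mathcal J$.

Conversely, given a filter for $x^0$, choose $H$ with $A-BH$ stable and set $u=-H(\hat x^0+x^u)$. With $e=x^0-\hat x^0$,
$$x(t+1)=(A-BH)x(t)+BHe(t)+w(t).$$
Minkowski's inequality gives $\mathcal J\lesssim1+\sup_t\mathbb E|e(t)|^2$.

It follows that $1+\mathcal J^*(\sigma)\asymp1+\mathcal P^*(\sigma)$. The claims now follow from Theorems III.4, III.7 and III.5, using $\pi^\star$ as the filter. $\blacksquare$

As an illustration, consider the vehicle of [1], which consists of two double integrators with measured positions. Suppose that each position is read with nominal noise at least once in every $g\ge2$ steps, at unknown times, and with arbitrary variances in between. Extrapolating from two nominal readings of order $g$ steps apart shows that $\mathcal P^*(\sigma)\lesssim g^3$.

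This plant is not hyperbolic, so the first bound of Corollary IV.1 applies. One controller, which does not know $g$, has cost polynomial in $g$. By Remark 1 and the proof above, every linear controller has infinite worst-case cost on the same class.

**Remark 4 (State-dependent and non-Gaussian errors).** The proof of Theorem III.4 uses the law of the sensor noise only in Lemma III.3 and in the moments of $\Lambda$. Both steps remain valid if the $\xi_i(t)$ have a common density $f$ with finite moments of all orders and with $(1+|\xi|)f(\xi)$ bounded. They also remain valid if $\sigma(t)$ is a function of the states up to time $t$ and of earlier frames, as when image quality depends on the position of the vehicle.

The bounds of Theorem III.4 then hold provided that the Kalman error computed from (2) along the realized schedule is at most $P$ almost surely. $\square$

## V. Conclusion and future work

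In this paper we show that, for linear Gaussian plants with positive definite process noise and independent sensor channels, unknown increases of the sensor variances never prevent bounded error when it is achievable with the variances known. They do cost accuracy. For hyperbolic plants the cost is at most the power $5/2+o(1)$ of the clairvoyant error, which is optimal for scalar unstable plants, and the critical rate of independently degraded frames is unchanged. For fixed large $P$, the trade-off of [1] between nominal accuracy and robustness holds for all causal filters in a logarithmic form.

Several questions remain open. For plants with eigenvalues on the unit circle our exponent grows with the dimension, and we do not know whether $5/2$ suffices. We have not determined the exact exponent of each individual hyperbolic plant. Finally, our filter is not recursive, and a recursive filter with the same guarantees would be of practical interest.

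## References

[1] A. A. Al Makdah, V. Katewa, and F. Pasqualetti, "Accuracy prevents robustness in perception-based control," arXiv:1910.00119, 2019.

[2] S. Dean, N. Matni, B. Recht, and V. Ye, "Robust guarantees for perception-based control," *Learning for Dynamics and Control*, 2020.

[3] B. D. Lee, T. T. C. K. Zhang, H. Hassani, and N. Matni, "Performance-robustness tradeoffs in adversarially robust control and estimation," arXiv:2305.16415, 2023.

[4] S. Shafieezadeh-Abadeh, V. A. Nguyen, D. Kuhn, and P. Mohajerin Esfahani, "Wasserstein distributionally robust Kalman filtering," *NeurIPS*, 2018.

[5] R. K. Mehra, "On the identification of variances and adaptive Kalman filtering," *IEEE Trans. Automatic Control*, 1970.

[6] S. Särkkä and A. Nummenmaa, "Recursive noise adaptive Kalman filtering by variational Bayesian approximations," *IEEE Trans. Automatic Control*, 2009.

[7] I. C. Schick and S. K. Mitter, "Robust recursive estimation in the presence of heavy-tailed observation noise," *Annals of Statistics*, 1994.

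[8] S. Chen, F. Koehler, A. Moitra, and M. Yau, "Kalman filtering with adversarial corruptions," arXiv:2111.06395, 2021.

[9] B. Sinopoli, L. Schenato, M. Franceschetti, K. Poolla, M. I. Jordan, and S. S. Sastry, "Kalman filtering with intermittent observations," *IEEE Trans. Automatic Control*, 2004.

[10] S. Y. Park and A. Sahai, "Intermittent Kalman filtering: Eigenvalue cycles and nonuniform sampling," arXiv:1308.6107, 2013.

[11] F. Chierichetti, A. Dasgupta, R. Kumar, and S. Lattanzi, "Learning entangled single-sample Gaussians," *SODA*, 2014.

[12] A. Pensia, V. Jog, and P.-L. Loh, "Estimating location parameters in entangled single-sample distributions," arXiv:1907.03087, 2019.

[13] L. Devroye, S. Lattanzi, G. Lugosi, and N. Zhivotovskiy, "On mean estimation for heteroscedastic random variables," arXiv:2010.11537, 2020.

[14] S. Compton and G. Valiant, "Near-optimal mean estimation with unknown, heteroskedastic variances," arXiv:2312.02417, 2023.

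[15] Y. Han, A. Shetty, and J. Shkrob, "An empirical Bayes perspective on heteroskedastic mean estimation," arXiv:2603.13499, 2026.

[16] M. A. Fischler and R. C. Bolles, "Random sample consensus," *Communications of the ACM*, 1981.

[17] C. V. Stewart, "MINPRAN: A new robust estimator for computer vision," *IEEE Trans. Pattern Analysis and Machine Intelligence*, 1995.

[18] P. J. Bickel, "Minimax estimation of the mean of a normal distribution subject to doing well at a point," in *Recent Advances in Statistics*, Academic Press, 1983.

[19] G. Grimmett, *Percolation*, 2nd ed., Springer, 1999.
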